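# Closed-loop game-team analysis with a general coalition matrix: a graph-limit characterization under weak analytic coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a coalition matrix $\mathbf C$, agent $i$ of a large-scale system minimizes $\sum_jc_{ij}\mathcal J_j$. The identity matrix gives the mean-field game and the all-ones matrix gives the mean-field team. This paper analyzes exact closed-loop equilibria for every bounded $\mathbf C$. The agents diffuse on a torus, with quadratic control costs and analytic state costs, under a smallness condition that holds for short horizons or large noise. The equilibrium is unique and lies within $O(1/N)$ of the feedback of a master equation driven by $\mathbf C$. For identical agents, the equilibrium population converges whenever all multigraph homomorphism densities of $\mathbf C$ converge. For symmetric matrices with entries in $[0,1]$, or in $[-1,1]$ under a non-degeneracy condition, this is also necessary for convergence in all such games. In particular, the graphon of $\mathbf C$ does not determine the mean-field limit.

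## 1 Introduction

Mean-field theory describes large-scale (LS) systems of $N$ weakly coupled agents as $N\to\infty$. Its two classical forms are the mean-field game (MG) of selfish agents [2, 4] and the mean-field team (MT) of agents with one common cost [3].

Huang, Qiu, Wang and Wu [1] placed both in one family, indexed by a *coalition matrix* $\mathbf C$ that turns nominal costs into effective ones. They designed distributed strategies for two linear quadratic (LQ) teams and proposed general block matrices for further study. Their representation raises a basic question: *which features of a coalition matrix survive in the large-population limit?*

For closed-loop equilibria, convergence theory covers MG [5, 6] and MT [7]. It also covers non-symmetric games with weak interactions [8, 9], where the quantities $\sum_{j\ne i}|D_{x_j}(\text{cost of }i)|^2$ must be small. For a dense coalition matrix these quantities have order $N$. Models between MG and MT have been posed directly in the limit [10], and limit models have been used to construct approximate equilibria among finitely many teams [1, 11, 12]. In graphon games [13, 14], a matrix specifies whose *states* an agent feels, and its graphon determines the limit model. One might expect the same of coalition matrices.

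That expectation is false, for the following informal reason. When agent $i$ deviates, each other agent $j$ reacts by $O(1/N)$. In MG these reactions are negligible for $i$. In MT they have no first-order effect, since $j$ already minimizes the cost of $i$. In general they add up to an effect of order one. The reaction of $j$ involves $c_{ji}$ and its value to $i$ involves $c_{ij}$, so chains of reactions trace walks through $\mathbf C$.

The contributions are as follows. Items 1–4 concern the periodic analytic model of Section 2 under the smallness condition (H3).

1. For every bounded coalition matrix, the closed-loop equilibrium exists and is unique. A master equation describes it with error $O(1/N)$, uniformly in the matrix (Theorem 4.1).
2. For identical agents, the equilibrium statistics are, up to $O(1/N)$, absolutely convergent series in the multigraph densities of $\mathbf C$ (Proposition 4.2).
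3. For identical agents and symmetric non-degenerate matrices with entries in $[-1,1]$, equilibria converge in every game **if and only if** all multigraph densities converge. The limits of equilibria determine the limiting densities (Theorem 5.1 and Corollary 5.1). This is the main result.
4. Uniform altruism and an Erdős–Rényi friendship graph have the same graphon but generically different closed-loop limits (Appendix A).

Convergence of multigraph densities is the weighted-graph convergence of Lovász and Szegedy [15]. Our calculus borrows the gluing of labelled graphs from graph limit theory [16, 17]. The contraction argument is of the Wiener-algebra type of Duchon and Robert [18], which Ambrose [19] used for MG systems. We work with analytic data because first-order Nash systems are generically ill-posed [20].

Section 2 formulates the problem. Section 3 rewrites the Nash system in terms of graphs, and Section 4 solves it. Section 5 proves the characterization, and Section 6 concludes. The appendices contain special cases, supporting lemmas and a short-horizon result for the LQ model.

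## 2 Problem formulation

### 2.1 Preliminary

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$, and let $\Theta$ be a finite set of types. Fix $T,\sigma,\rho>0$ and $\Lambda\ge1$, and put
$$\nu=\sigma^2/2,\qquad \gamma=\nu+\rho/T.$$
Constants $K$, and those in $O(\cdot)$, depend neither on $N$ nor on the coalition matrix.

A *multigraph* $F$ is finite, directed and loopless, and $m(F)$ is its number of edges. Its *density* in an $N\times N$ matrix $\mathbf C$ is
$$t(F,\mathbf C)=\mathbb E\prod_{(v,w)\in E(F)}c_{\varphi(v)\varphi(w)},$$
where $\varphi$ is a uniform random map from the vertices to $\mathcal I$.

A *diagram* $G$ is a multigraph with a root $o$, in which each vertex $v$ carries a frequency $k_v\in\mathbb Z^d$ and a set $A_v\subset\Theta$. When vertices are merged, their frequencies are added and their sets intersected. Let $n(G)$ be the number of non-root vertices, and put
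$$|G|=\sum_v|k_v|_1,\qquad \kappa(G)=\sum_v|k_v|_2^2\ \ge |G|.$$

A *kernel* is a measurable space $\mathcal L$ of labels with measurable maps $\theta:\mathcal L\to\Theta$ and $c:\mathcal L^2\to[-\Lambda,\Lambda]$. For $z=(\omega,x)\in\mathcal L\times\mathbb T^d$ and a probability measure $\mu$ on this product, define
$$[G](z,\mu)=\int\prod_{(v,w)\in E(G)}c(\omega_v,\omega_w)\prod_v\mathbf 1_{A_v}(\theta(\omega_v))e^{\mathrm ik_v\cdot x_v}\prod_{v\ne o}\mu(dz_v),\qquad z_o=z.\tag{1}$$
If $G$ has no edges, only types and states enter (1).

A *series* is a formal sum $\mathbf h=\sum_Gh_G(t)G$ with continuous complex coefficients on $[0,T]$. We extend $[\,\cdot\,]$ linearly. For $p\in\{1,2\}$ put
$$|\mathbf h|_p=\sum_G\Lambda^{m(G)}p^{n(G)}\sup_te^{\rho(1+t/T)|G|}|h_G(t)|,$$
and let $\|\mathbf h\|_p$ be the same sum with an extra factor $|G|$.

### 2.2 Large-scale system

Agent $i$ has type $\theta_i\in\Theta$ and a state in $\mathbb T^d$ governed by
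$$dx_i=u_i\,dt+\sigma\,dW_i,\qquad x_i(0)=\xi_i.$$
The $W_i$ are independent Brownian motions. The $\xi_i$ are i.i.d. with law $m_0$ and independent of the noise. With $\mu^{(N)}=\frac1N\sum_j\delta_{(\theta_j,x_j)}$, the nominal cost is
$$\mathcal J_i=\mathbb E\Big[\int_0^T\Big(\tfrac12|u_i|^2+f(t,\theta_i,x_i,\mu^{(N)})\Big)dt+g\big(\theta_i,x_i(T),\mu^{(N)}(T)\big)\Big].$$

A *closed-loop strategy* is a bounded progressively measurable functional of the path of $\mathbf x=(x_1,\dots,x_N)$. The state equation is solved in law by Girsanov's theorem. Agents are *identical* if $\Theta$ is a singleton, and we then omit the sets $A_v$.

### 2.3 Game-team via a coalition matrix

Following [1], agent $i$ minimizes the effective cost $\mathcal K_i=\sum_jc_{ij}\mathcal J_j$. No block structure is imposed. We assume:

**(H1)** $c_{ii}=1$ and $|c_{ij}|\le\Lambda$ for all $i,j$.

**(H2)** The costs are real, with $f=[\mathbf f]$ and $g=[\mathbf g]$. Here $\mathbf f,\mathbf g$ are series of edgeless diagrams, $\mathbf g$ is constant in time, and $|\mathbf f|_2+|\mathbf g|_2+\|\mathbf g\|_2<\infty$.

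**(H3)** $M:=\|\mathbf g\|_2+|\mathbf f|_2/\gamma\le\gamma/(12\Lambda^2)$.

Assumption (H2) is an analyticity condition. It covers all polynomials in the characters $e^{\mathrm ik\cdot x}$ and the Fourier coefficients of $\mu$. For fixed time-independent costs satisfying (H2), condition (H3) holds when $T$ is small. It also holds for all $T$ when $\sigma$ is large. No monotonicity or convexity is assumed.

**Problem 2.1.** Find a *closed-loop equilibrium*, that is, a profile from which no agent $i$ can lower $\mathcal K_i$ by changing its own strategy. Determine the sequences of coalition matrices along which equilibria converge.

## 3 Graph synthesis analysis

For a vector $V=(V_l)_{l\in\mathcal I}$ of functions of $\mathbf x$, put $a_j[V]=-\sum_lc_{jl}D_jV_l$, where $D_j=D_{x_j}$. The Nash system for the nominal values is
$$-\partial_tV_i=\nu\Delta V_i+\sum_ja_j[V]\cdot D_jV_i+\tfrac12|a_i[V]|^2+f_i,\qquad V_i(T)=g_i,\tag{2}$$
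where $f_i,g_i$ are the state costs of agent $i$. We rewrite (2) as an equation in which $\mathbf C$ does not appear.

### 3.1 Re-rooting and gluing

Let $G$ have at most $N$ vertices, and let $\varphi$ be a uniform random *injection* of its vertices into $\mathcal I$. Put
$$\Pi_G(\varphi)=\prod_{(v,w)\in E(G)}c_{\varphi(v)\varphi(w)}\prod_v\mathbf 1_{A_v}(\theta_{\varphi(v)})e^{\mathrm ik_v\cdot x_{\varphi(v)}},\qquad\langle G\rangle_i=\mathbb E[\Pi_G(\varphi)\mid\varphi(o)=i].$$

We use two operations.

- *Re-rooting.* For $v\ne o$, obtain $G^v$ by adding the edge $(v,o)$ and making $v$ the root. Put $G^o=G$.
- *Gluing.* For a vertex $w$ of $H$, obtain $G\circ_wH$ from the disjoint union by merging the root of $G$ with $w$. The root is that of $H$.

Define bilinear maps by
$$B_\infty(G,H)=\sum_{v\in G,\,w\in H}(k_v\cdot k_w)\,G^v\circ_wH,$$
$$Q_\infty(G,H)=B_\infty(G,H)-\frac12\sum_{v\in G,\,w\in H}(k_v\cdot k_w)\,G^v\circ_wH^w.$$

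For finite $N$, define $B_N,Q_N$ on diagrams with at most $N$ vertices by replacing each gluing with the following average. Inject the two diagrams into $\mathcal I$ independently and uniformly, conditioned to agree at the glued pair. Merge all vertices with equal images, and take the expectation of the resulting diagram. Only vertices from different diagrams are merged, so no loop is created.

For edgeless $G$, let $P_NG$ be the expectation of the diagram obtained by merging vertices with equal images under a uniform random map into $\mathcal I$. Put $P_\infty G=G$. Then $f_i=\langle P_N\mathbf f\rangle_i$ and $g_i=\langle P_N\mathbf g\rangle_i$.

**Lemma 3.1.** *Under (H1), for diagrams with at most $N$ vertices,*
$$\Delta\langle G\rangle_i=-\kappa(G)\langle G\rangle_i,\qquad a_j[\langle G\rangle]=-\mathrm i\sum_vk_v\langle G^v\rangle_j,\qquad\sum_i|D_j\langle G\rangle_i|\le\Lambda^{m(G)}|G|.\tag{3}$$
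*Moreover,*
$$\sum_ja_j[\langle G\rangle]\cdot D_j\langle H\rangle_i=\langle B_N(G,H)\rangle_i,$$
$$\langle B_N(G,H)\rangle_i+\tfrac12a_i[\langle G\rangle]\cdot a_i[\langle H\rangle]=\langle Q_N(G,H)\rangle_i.$$

*Proof.* The first identity holds because $\varphi$ is injective. Next,
$$D_j\langle G\rangle_i=\mathrm i\sum_vk_v\,\mathbb E\big[\Pi_G(\varphi)\mathbf 1_{\varphi(v)=j}\,\big|\,\varphi(o)=i\big].\tag{4}$$
Both $\varphi(v)$ and $\varphi(o)$ are uniform on $\mathcal I$. The expectation in (4) therefore equals $\mathbb E[\Pi_G(\varphi)\mathbf 1_{\varphi(o)=i}\mid\varphi(v)=j]$. Summing absolute values over $i$ gives the inequality in (3). Summing against $c_{ji}$ inserts the factor $c_{\varphi(v)\varphi(o)}$. This is the new edge of $G^v$ if $v\neq o$, and equals $1$ if $v=o$. Hence (3) holds.

By (3) and (4),
$$\sum_ja_j[\langle G\rangle]\cdot D_j\langle H\rangle_i=\sum_{v,w}(k_v\cdot k_w)\,\mathbb E\big[\langle G^v\rangle_{\varphi(w)}\Pi_H(\varphi)\,\big|\,\varphi(o)=i\big].$$
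Each term averages over two injections that agree at the glued pair. Before conditioning on $\varphi(o)$, their joint law is invariant under permutations of $\mathcal I$. So their pattern of coincidences is independent of $\varphi(o)$, and given this pattern they form a uniform injection of the merged diagram. This yields $B_N$. The product $a_i[\langle G\rangle]\cdot a_i[\langle H\rangle]$ is treated in the same way. ∎

### 3.2 Uniform estimates

Define the heat flow and the Duhamel operator by
$$(\mathcal H\mathbf g)_G(t)=e^{-\nu\kappa(G)(T-t)}g_G,\qquad(\mathcal D\mathbf h)_G(t)=\int_t^Te^{-\nu\kappa(G)(s-t)}h_G(s)\,ds.$$

**Lemma 3.2.** *Let $2\le N\le\infty$ and $p\in\{1,2\}$, and let $R$ stand for $B$ or $Q$. Then*
$$|R_N(\mathbf h,\mathbf h')|_p\le\tfrac32\Lambda^2\|\mathbf h\|_p\|\mathbf h'\|_p,\qquad|(R_N-R_\infty)(\mathbf h,\mathbf h')|_1\le\frac KN\|\mathbf h\|_2\|\mathbf h'\|_2,\tag{5}$$
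$$\|\mathcal D\mathbf h\|_p\le|\mathbf h|_p/\gamma,\qquad|\mathcal D\mathbf h|_p\le T|\mathbf h|_p.\tag{6}$$
*The maps $\mathcal H$ and $P_N$ increase neither $|\cdot|_p$ nor $\|\cdot\|_p$. Also $|P_N\mathbf h-\mathbf h|_1\le K|\mathbf h|_2/N$, and likewise for $\|\cdot\|$.*

*Proof.* Every diagram $G'$ occurring in $R_N(G,H)$ satisfies
$$|G'|\le|G|+|H|,\qquad n(G')\le n(G)+n(H),\qquad m(G')\le m(G)+m(H)+2.$$
Since $\sum_{v,w}|k_v\cdot k_w|\le|G||H|$, the first bound in (5) follows.

An additional coincidence in a gluing has probability at most $n(G)n(H)/(N-1)$. A uniform map on $n+1$ vertices is non-injective with probability at most $n(n+1)/(2N)$. The weights $2^{n}$ absorb these polynomial factors, and merging increases neither $|G|$ nor $n(G)$. This proves the second bound in (5) and the claims on $P_N$.

Since $\kappa(G)\ge|G|$,
$$e^{\rho(1+t/T)|G|}|(\mathcal D\mathbf h)_G(t)|\le\int_t^Te^{-\gamma|G|(s-t)}ds\cdot\sup_se^{\rho(1+s/T)|G|}|h_G(s)|,$$
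which gives (6). The claim on $\mathcal H$ is immediate. ∎

## 4 Closed-loop design

### 4.1 Auxiliary equation

**Proposition 4.1.** *Assume (H2)–(H3), allowing complex costs. For $2\le N\le\infty$, the equation*
$$\mathbf V^N=\mathcal HP_N\mathbf g+\mathcal D\big(P_N\mathbf f+Q_N(\mathbf V^N,\mathbf V^N)\big)\tag{7}$$
*has a unique solution with $\|\mathbf V^N\|_2\le2M$ among series of diagrams with at most $N$ vertices. It satisfies*
$$|\mathbf V^N|_2\le K,\qquad|\mathbf V^N-\mathbf V^\infty|_1+\|\mathbf V^N-\mathbf V^\infty\|_1\le K/N.\tag{8}$$

*Proof.* Diagrams with $|G|=0$ do not contribute as arguments of $Q_N$. We first solve for the other coefficients, on which $\|\cdot\|_2$ is a complete norm. On the ball of radius $2M$, Lemma 3.2 bounds the right side of (7) by $M+6\Lambda^2M^2/\gamma\le3M/2$. Its Lipschitz constant there is at most $6\Lambda^2M/\gamma\le1/2$, for both $\|\cdot\|_1$ and $\|\cdot\|_2$. The contraction principle applies. The remaining coefficients are then given by (7) and bounded by (6).

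Subtract the equations for $N$ and $\infty$, inserting $Q_\infty(\mathbf V^N,\mathbf V^N)$. Lemma 3.2 gives
$$\|\mathbf V^N-\mathbf V^\infty\|_1\le K/N+\tfrac12\|\mathbf V^N-\mathbf V^\infty\|_1.$$
Substituting this bound back and using (6) gives the bound in $|\cdot|_1$. ∎

### 4.2 Consistency condition

For a kernel $c$, consider the master equation
$$\begin{aligned}-\partial_tU={}&\nu\Delta_xU+a\cdot D_xU+\tfrac12|a|^2+f\\&+\int\big[\nu\operatorname{div}_{x'}D_mU(t,z,\mu;z')+a(t,z',\mu)\cdot D_mU(t,z,\mu;z')\big]\mu(dz'),\\
a(t,z,\mu)={}&-D_xU(t,z,\mu)-\int c(\omega,\omega')\,D_mU(t,z',\mu;z)\,\mu(dz'),\end{aligned}\tag{9}$$
with $U(T)=g$. Here $D_mU(\cdot\,;z')=D_{x'}\frac{\delta U}{\delta\mu}(\cdot\,;z')$, as in [5]. For $c=0$ this is the MG master equation. For $c=1$, the average $\int U\,d\mu$ solves the Bellman equation of MT.

**Theorem 4.1.** *Assume (H1)–(H3).*

*(i) Problem 2.1 has a closed-loop equilibrium, unique up to null sets. It is the feedback $u_i=a_i[V](t,\mathbf x)$ with $V=\langle\mathbf V^N\rangle$. No team of agents sharing the same row of $\mathbf C$ gains by a joint deviation.*

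*(ii) For every kernel, $U=[\mathbf V^\infty]$ is a classical solution of (9).*

*(iii) Suppose that labels $\omega_i$ satisfy $\theta_i=\theta(\omega_i)$ and $c_{ij}=c(\omega_i,\omega_j)$ for $i\ne j$. This is always possible with $\mathcal L=\mathcal I$. Put $z_i=(\omega_i,x_i)$ and $\mu_{\mathbf z}=\frac1N\sum_j\delta_{z_j}$. Then, for all $i,t,\mathbf x$,*
$$|V_i(t,\mathbf x)-U(t,z_i,\mu_{\mathbf z})|+|a_i[V](t,\mathbf x)-a(t,z_i,\mu_{\mathbf z})|\le K/N.$$

*Proof.* The weights $e^{\rho|G|}$ and equation (7) justify termwise differentiation. By Lemma 3.1, $V$ solves (2). It is real because the Picard iterates of (7) evaluate to those of (2). Lemma B.1 now gives (i).

The derivative $D_m[G](z,\mu;z')$ is the sum over $v\ne o$ of $\mathrm ik_v$ times the integral (1) with $z_v$ fixed at $z'$. Hence the diffusion terms of (9) multiply $[G]$ by $-\nu\kappa(G)$, and the feedback associated with $[G]$ is $-\mathrm i\sum_vk_v[G^v]$. The quadratic terms of (9) are therefore $[Q_\infty(\mathbf V^\infty,\mathbf V^\infty)]$. As before, $U$ is real. This proves (ii).

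The quantity $[G](z_i,\mu_{\mathbf z})$ averages over all maps sending the root to $i$, while $\langle G\rangle_i$ averages over the injective ones. Thus
$$|[G](z_i,\mu_{\mathbf z})-\langle G\rangle_i|\le\Lambda^{m(G)}n(G)(n(G)+1)/N.\tag{10}$$
Apply (10) to the diagrams $G$ of $\mathbf V^N$ and to their re-rootings $G^v$. Together with (8), this gives (iii). ∎

### 4.3 Equilibrium statistics

Let $\mathcal M^{(N)}=\frac1N\sum_i\delta_{x_i(\cdot)}$ be the empirical measure of the equilibrium paths. We test it against
$$\Psi(x)=\exp\Big(\mathrm i\sum_{r=1}^ql_r\cdot x(t_r)\Big),\qquad l_r\in\mathbb Z^d,\quad0<t_1<\dots<t_q\le T.$$

**Proposition 4.2.** *Assume (H1)–(H3) and identical agents. For each $\Psi$ there are numbers $\varpi_F$, independent of $N$ and $\mathbf C$, such that $\sum_F\Lambda^{m(F)}|\varpi_F|\le K$ and*
$$\mathbb E\int\Psi\,d\mathcal M^{(N)}=\sum_F\varpi_F\,t(F,\mathbf C)+O(1/N),\qquad\operatorname{Var}\int\Psi\,d\mathcal M^{(N)}=O(1/N).\tag{11}$$
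*The mean cost $\frac1N\sum_i\mathcal J_i$ has an expansion of the same form.*

*Proof.* Construct a series $\mathbf w^N$ backward in time, starting at $t_q$ from the one-vertex diagram of frequency zero. On crossing $t_r$, add $l_r$ to the root frequency of every diagram. On the preceding interval, with $t_0=0$, solve
$$\mathbf w^N=\mathcal H\mathbf w^N(t_r-)+\mathcal DB_N(\mathbf V^N,\mathbf w^N),\tag{12}$$
where $\mathcal H$ and $\mathcal D$ now have terminal time $t_r$.

The frequency shift is bounded for $|\cdot|_p+\|\cdot\|_p$. Equation (12) is a contraction with constant at most $3\Lambda^2M/\gamma\le1/4$. The proof of Proposition 4.1, together with (8), gives on each interval
$$|\mathbf w^N|_2+\|\mathbf w^N\|_2\le K,\qquad|\mathbf w^N-\mathbf w^\infty|_1+\|\mathbf w^N-\mathbf w^\infty\|_1\le K/N.\tag{13}$$

By Lemma 3.1, $w_i=\langle\mathbf w^N\rangle_i$ solves the backward Kolmogorov equation of the equilibrium between the times $t_r$. Therefore
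$$\mathbb E\Big[\int\Psi\,d\mathcal M^{(N)}\,\Big|\,\mathcal F_t\Big]=\frac1N\sum_iw_i(t,\mathbf x(t))\prod_{t_r\le t}e^{\mathrm il_r\cdot x_i(t_r)},\tag{14}$$
where $\mathcal F_t$ is generated by the states.

Take expectations at $t=0$. By independence of the $\xi_i$, a diagram $G$ contributes its injective density times $\prod_v\int e^{\mathrm ik_v\cdot x}m_0(dx)$. Estimates (10) and (13) give the expansion, with
$$\varpi_F=\sum_{G\text{ with multigraph }F}w_G^\infty(0)\prod_v\int e^{\mathrm ik_v\cdot x}m_0(dx).\tag{15}$$
For the mean cost, replace $\mathbf w$ by $\mathbf V$.

By (3) and (13), $\sum_i|D_jw_i|\le K$ for each $j$. So each of the $N$ Brownian integrands of the martingale (14) is bounded by $K/N$. Its initial value changes by at most $K/N$ when one $\xi_j$ changes. Itô's isometry and the Efron–Stein inequality give the variance bound. ∎

## 5 Asymptotic analysis

Let $\mathbf C^n$ be coalition matrices of sizes $N_n\to\infty$. Call the sequence *convergent* if $t(F,\mathbf C^n)$ converges for every multigraph $F$. Under (H1), a diagonal argument gives a convergent subsequence.

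Let $d_i=\frac1N\sum_jc_{ij}$ be the row averages. For the converse we assume:

**(H4)** The matrices are symmetric, $\Lambda=1$, and
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac1{N_n^2}\sum_{i,j}|c_{ij}^n|\,\mathbf 1_{|d_i^n|<\varepsilon}=0.$$

The displayed condition is automatic for non-negative entries. It also holds when the row averages stay away from zero.

**Theorem 5.1.** *Let the agents be identical and let the matrices $\mathbf C^n$ satisfy (H1).*

*(a) Suppose that $(\mathbf C^n)$ is convergent. For every $m_0$ and all costs satisfying (H2)–(H3), $\mathcal M^{(N_n)}$ converges in probability to a deterministic measure, and the mean cost converges. These limits depend on the sequence only through its limiting densities.*

*(b) Conversely, assume (H4). Fix any $d,\sigma,T,\rho$, and let $m_0$ be uniform. Suppose that the expected empirical law of the equilibrium states at time $T/2$ converges weakly for all finite series $\mathbf f,\mathbf g$ satisfying (H2)–(H3). Then $(\mathbf C^n)$ is convergent.*

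The proof of (b) has three steps.

1. For each word, construct games whose equilibria reveal a prescribed product of small matrices (Lemma C.1).
2. Use a nilpotent decomposition of these matrices to isolate the weight of a single walk (Lemma C.2).
3. Recover all multigraph densities from closed walks.

*Proof.* (a) The equilibrium drifts are bounded by $2\Lambda M$, so the random measures $\mathcal M^{(N_n)}$ are tight. By (11) and dominated convergence, $\int\Psi\,d\mathcal M^{(N_n)}$ converges in $L^2$ to $\sum_F\varpi_F\lim_nt(F,\mathbf C^n)$. Countably many $\Psi$ determine a measure on path space, which proves convergence. The mean cost converges by Proposition 4.2.

(b) Let $\mathsf V$ be a finite set, and choose independent uniform agents $(\omega_v)_{v\in\mathsf V}$. Suppressing $n$, write $d_v=d_{\omega_v}$ and $c_{vw}=c_{\omega_v\omega_w}$. For a word $v_1,\dots,v_{r+1}$ in $\mathsf V$, put
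$$\Gamma(v_1,\dots,v_{r+1})=d_{v_1}\prod_{j=1}^r\big(d_{v_j}c_{v_{j+1}v_j}-d_{v_{j+1}}\big).\tag{16}$$
Lemma C.2 shows that $\mathbb E[h\,\Gamma]$ converges for every word and every polynomial $h$ in $(d_v)$. It also shows that all moments of $d_v$ converge.

For distinct $v,w$, define
$$y_{vw}=(d_vc_{vw}-d_w)(d_wc_{vw}-d_v).$$
Every connected undirected multigraph has a closed walk that traverses each edge once in each direction. By symmetry of $\mathbf C^n$, its weight (16) is $d_{v_1}$ times the product of $y_{vw}$ over the edges.

Now take any monomial in $(d_v,y_{vw})$ and multiply it by $\prod_vd_v^2$. Its expectation factorizes over the connected components of the multigraph formed by its $y$-factors, and each factor converges. All the variables are bounded. Hence the finite measures
$$\Big(\prod_vd_v^2\Big)\cdot\operatorname{Law}\big((d_v),(y_{vw})\big)\tag{17}$$
converge weakly.

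If $d_vd_w\ne0$ and $|c_{vw}|<1$, then
$$\frac{\partial y_{vw}}{\partial c_{vw}}=2d_vd_wc_{vw}-d_v^2-d_w^2<0.$$
So the continuous map $((d_v),(c_{vw}))\mapsto((d_v),(y_{vw}))$ is injective on the $\sigma$-compact set
$$O=\{d_v\ne0\text{ and }|c_{vw}|\le1\text{ for all }v,w\}.$$
Since (17) converges, any two subsequential limits of $\operatorname{Law}((d_v),(c_{vw}))$ agree on $O$.

The function $|c_{vw}|\mathbf 1_{|d_v|<\varepsilon}$ is lower semicontinuous. By (H4), under each subsequential limit we have $c_{vw}=0$ almost surely on $\{d_v=0\}$.

Let $F$ be a multigraph on $\mathsf V$ without isolated vertices. Under each subsequential limit, $\prod_{(v,w)\in E(F)}c_{vw}$ vanishes almost surely outside $O$. Thus all subsequential limits of $t(F,\mathbf C^n)$ coincide. Isolated vertices do not affect densities, so (b) follows. ∎

**Corollary 5.1.** *Consider identical agents, uniform $m_0$, and two convergent sequences satisfying (H1) and (H4). They give the same limiting path measure for all costs satisfying (H2)–(H3) if and only if their limiting densities agree. Otherwise the limits differ on an open dense subset of the data $(\mathbf f,\mathbf g)$ satisfying (H3) strictly, for the norm in (H2).*

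*Proof.* Apply Theorem 5.1 to the interleaved sequence. This gives the equivalence.

If the densities differ, the difference of the two limits of (11) is nonzero for some $\Psi$ and some data. By Lemma C.1, these data can be taken arbitrarily small. The Picard iterates of (7) and (12) are polynomials in the data and converge locally uniformly, also for complex data. The difference is therefore continuous, and analytic along segments. Since the admissible set is convex, the difference is nonzero on an open dense subset. ∎

## 6 Conclusion

For periodic analytic costs under (H3), one series of diagrams describes closed-loop play for all bounded coalition matrices, up to an error $O(1/N)$. For identical agents and matrices satisfying (H4), the information that survives in the limit is exactly the list of multigraph densities. We have not treated large couplings, merely smooth costs, or necessity for non-symmetric matrices.

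## Appendix A: Some cases of coalition matrices

Throughout, (H2)–(H3) hold. In (ii)–(iv) the agents are identical, $m_0$ is uniform, and (H4) is automatic.

**(i) Finitely many teams.** The two-team matrix $\mathbf C_4$ of [1] is the kernel on $\mathcal L=\{1,2\}$ with $c(1,1)=c(2,2)=1$, $c(1,2)=\alpha$ and $c(2,1)=\beta$. Theorem 4.1 applies with $\Lambda=\max(1,|\alpha|,|\beta|)$, whatever the signs. It applies equally to any number of teams.

**(ii) Block-diagonal matrices.** Let $\mathbf C^n$ have diagonal all-ones blocks of sizes $s_1\ge s_2\ge\cdots$. For connected $F$ with $q\ge2$ vertices,
$$t(F,\mathbf C^n)=\sum_b(s_b/N)^q.$$
These power sums are continuous under coordinatewise convergence of the ranked proportions, and they determine those proportions. So equilibria converge in every game if and only if each $s_b/N$ converges. The limit is the MG limit in every game if and only if $s_1=o(N)$.

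**(iii) Three matrices with the same row averages.** Let $\lambda=1/q$ for an integer $q\ge2$. In each case below, the row averages tend to $\lambda$. The table gives the limiting densities, almost surely in the random case.

| Coalition matrix | Edge | Double edge | Triangle |
|---|---|---|---|
| Uniform altruism, $c_{ij}=\lambda$ for $i\neq j$ | $\lambda$ | $\lambda^2$ | $\lambda^3$ |
| $q$ equal teams | $\lambda$ | $\lambda$ | $\lambda^2$ |
| Erdős–Rényi graph $G(N,\lambda)$ | $\lambda$ | $\lambda$ | $\lambda^3$ |

By Corollary 5.1, the three closed-loop limits are pairwise different for generic costs. Yet the first and third matrices both converge in cut norm to the constant graphon $\lambda$.

**(iv) A limit without a kernel.** For $0<\lambda<1$, no symmetric kernel $c:[0,1]^2\to[0,1]$, sampled at i.i.d. uniform labels, reproduces the Erdős–Rényi limit in every game.

Otherwise, by Corollary 5.1, $\iint c=\iint c^2=\lambda$ and the four-cycle density of $c$ is $\lambda^4$. The last quantity is the sum of the fourth powers of the eigenvalues of $c$. The top eigenvalue is at least $\iint c=\lambda$, so it equals $\lambda$ and the others vanish. This gives $\iint c^2=\lambda^2$, a contradiction.

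## Appendix B: Verification and uniqueness

**Lemma B.1.** *Assume (H1), and let $V$ be a real classical solution of (2). Then $a=a[V]$ is the unique closed-loop equilibrium. No team sharing one row of $\mathbf C$ gains by a joint deviation.*

*Proof.* Suppose that the agents in a set $S$ share row $i$, so that $c_{ij}=1$ for $j\in S$. If they deviate to $(u_j)_{j\in S}$, Itô's formula for $\sum_lc_{il}V_l$ shows that $\mathcal K_i$ changes by
$$\mathbb E\int_0^T\sum_{j\in S}\Big[\tfrac12|u_j|^2-\tfrac12|a_j|^2-(u_j-a_j)\cdot a_j\Big]dt=\tfrac12\mathbb E\int_0^T\sum_{j\in S}|u_j-a_j|^2dt\ge0.$$

Now let $u$ be any equilibrium, and let $Y_l(t)$ be the conditional remaining nominal cost of agent $l$. Martingale representation is preserved by Girsanov's transformation, so
$$dY_l=-\big(\tfrac12|u_l|^2+f_l\big)dt+\sigma\sum_jZ_{lj}\cdot dW_j$$
with square-integrable $Z$. Put $p_i=\sum_lc_{il}Z_{li}$. A deviation of agent $i$ to $u_i'$ changes $\mathcal K_i$ by
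$$\mathbb E'\int_0^T\Big[\tfrac12|u_i'|^2-\tfrac12|u_i|^2+(u_i'-u_i)\cdot p_i\Big]dt,$$
where the new law is equivalent to the old one. Take $u_i'=-p_i$ on $\{|p_i|\le k\}$ and $u_i'=u_i$ elsewhere. Since $k$ is arbitrary, $u_i=-p_i$ almost everywhere.

Set $\delta Y_l=Y_l-V_l(t,\mathbf x)$ and $\delta Z_{lj}=Z_{lj}-D_jV_l$. Then $\delta Y(T)=0$, and the drift of $\delta Y_l$ is
$$-\tfrac12(|u_l|^2-|a_l|^2)-\sum_j(u_j-a_j)\cdot D_jV_l.$$
Here $u,a,DV$ are bounded and $u_j-a_j=-\sum_lc_{jl}\delta Z_{lj}$. So the drift is bounded by a constant times $|\delta Z|$. Itô's formula for $|\delta Y|^2$ and Grönwall's inequality give $\delta Y=0$ and $\delta Z=0$. Hence $u=a$. ∎

## Appendix C: Recovering walks from equilibria

We use the random variables $d_v,c_{vw}$ of Section 5. Consider the vector space with basis $e_*$ and $(e_v)_{v\in\mathsf V}$. Define linear forms $\ell_v$ and matrices $S_v,L_v$ by
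$$\ell_v(e_w)=c_{vw},\qquad\ell_v(e_*)=d_v,\qquad S_ve=\ell_v(e)\,(d_ve_v-e_*),\qquad L_v=d_v\,\mathrm{Id}-S_v.$$
Since $c_{vv}=1$, we have $\ell_v(d_ve_v-e_*)=0$. Consequently,
$$S_v^2=0,\qquad\ell_vS_v=0,\qquad\ell_{v_{r+1}}S_{v_r}\cdots S_{v_1}e_*=\Gamma(v_1,\dots,v_{r+1}).\tag{18}$$

**Lemma C.1.** *Under the hypotheses of Theorem 5.1(b), $\mathbb E[\ell_{v_{r+1}}L_{v_r}\cdots L_{v_1}e_*]$ converges for every word $v_1,\dots,v_{r+1}$ with $r\ge0$. Only arbitrarily small costs are needed.*

*Proof.* Let $\mathsf V$ be the set of letters of the word. All frequencies below lie on the first coordinate axis and are identified with integers.

**Step 1: the games.** Let $G_0$ be the edgeless diagram with a root of frequency zero and non-root vertices $v\in\mathsf V$ of frequencies
$$k_v=\sum_{j\le r+1:\ v_j=v}2^j.$$
For $1\le j\le r$, let $H_j$ be edgeless, with a root of frequency zero and one other vertex of frequency $-2^j$. Choose smooth nonzero functions $\chi_j\ge0$ supported in disjoint subintervals of $(T/2,T)$, with the interval of $\chi_{j+1}$ before that of $\chi_j$.

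A bar denotes negation of all frequencies. Put
$$\mathbf g=\zeta_0G_0+\zeta_0'\bar G_0,\qquad\mathbf f=\sum_{j=1}^r(\nu4^j\chi_j-\dot\chi_j)(\zeta_jH_j+\zeta_j'\bar H_j).$$
Let $\Psi$ be the character of frequency $-2^{r+1}$ at time $T/2$.

On a small complex polydisc, the functions $(\zeta,\zeta')\mapsto\sum_F\varpi_Ft(F,\mathbf C^n)$ are uniformly bounded. They are holomorphic, because the Picard iterates converge uniformly. When $\zeta'=\bar\zeta$ the costs are real, and these functions converge by the hypothesis and (11).

The set $\{\zeta'=\bar\zeta\}$ is a uniqueness set for holomorphic functions. By Montel's theorem, all Taylor coefficients converge. We compute the coefficient of $\zeta_0\zeta_1\cdots\zeta_r$.

**Step 2: the order of interactions.** For nonempty $J\subset\{0,\dots,r\}$, let $\mathbf V_J$ be the coefficient of $\prod_{j\in J}\zeta_j$ in $\mathbf V^\infty$. Equation (7) gives $\mathbf V_{\{0\}}=\mathcal HG_0$ and $\mathbf V_{\{j\}}=\chi_jH_j$ for $j\geq1$. For $|J|\ge2$ it gives
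$$\mathbf V_J=\mathcal D\sum_{\emptyset\ne J'\subsetneq J}Q_\infty(\mathbf V_{J'},\mathbf V_{J\setminus J'}).$$

Induction on $|J|$ yields two facts. First, $\mathbf V_J=0$ if $0\notin J$ and $|J|\ge2$, because the supports are disjoint. Second, if $j\ge1$ belongs to $J$, then $\mathbf V_J$ vanishes after the support of $\chi_j$. Therefore
$$\mathbf V_{\{0,\dots,j\}}=\mathcal D\Big[\chi_j\big(Q_\infty(\mathbf V_{\{0,\dots,j-1\}},H_j)+Q_\infty(H_j,\mathbf V_{\{0,\dots,j-1\}})\big)\Big].\tag{19}$$

On $[0,T/2]$, every $\mathbf V_J$ with $0\notin J$ vanishes. By (12), the required coefficient of $\mathbf w^\infty$ is thus
$$\mathcal DB_\infty(\mathbf V_{\{0,\dots,r\}},\mathbf w_\emptyset),\tag{20}$$
where $\mathbf w_\emptyset$ is the heat flow of the one-vertex diagram of frequency $-2^{r+1}$.

**Step 3: the vertices used.** Each of the $r+1$ operations in (19)–(20) acts at a vertex of nonzero frequency. Such a vertex belongs to $\mathsf V$, because all other vertices have frequency zero. Operation $j$ lowers the frequency there by $2^j$. Distinct vertices of $\mathsf V$ are never merged.

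Since $m_0$ is uniform, (15) retains only diagrams whose frequencies all vanish. By uniqueness of binary expansions, operation $j$ must act at $v_j$.

This fixes the frequencies at every stage, and hence all factors $k_v\cdot k_w$ and all heat rates. Those factors are nonzero, and the iterated time integral is positive. Together they contribute one nonzero scalar, independent of $\mathbf C^n$.

**Step 4: the edges created.** At every stage of (19), the root is either a vertex $w\in\mathsf V$ or an isolated vertex of frequency zero. Record these cases by $e_w$ and $e_*$. Fix the labels of $\mathsf V$ and average over those of the other vertices. A pendant edge leaving $v$ then has weight $d_v$.

Re-rooting at $v$ from the state $e$ therefore contributes the factor $\ell_v(e)$. This includes the case where $v$ is already the root. Let $w$ now denote the non-root vertex of $H=H_j$. The operation in (19) at $v$ produces three terms:

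| Term | New root | Contribution |
|---|---|---|
| $G^v\circ_wH$ | the isolated root of $H$ | $\ell_v(e)\,e_*$ |
| $H^w\circ_vG$ | unchanged | $d_v\,e$ |
| $-\,G^v\circ_wH^w$ | $v$ | $-d_v\,\ell_v(e)\,e_v$ |

Their sum is $L_ve$. The initial state is $e_*$, and the last operation (20) contributes $\ell_{v_{r+1}}$. So the Taylor coefficient is a fixed nonzero multiple of $\mathbb E[\ell_{v_{r+1}}L_{v_r}\cdots L_{v_1}e_*]$. ∎

**Lemma C.2.** *Under the hypotheses of Theorem 5.1(b), all moments of $d_v$ converge. Moreover, $\mathbb E[h\,\Gamma(v_1,\dots,v_{r+1})]$ converges for every word and every polynomial $h$ in $(d_v)_{v\in\mathsf V}$.*

*Proof.* By Lemma C.1 and linearity, the expectation of
$$\ell_{v_{r+1}}\,p_{r+1}(L_{v_{r+1}})\,p_r(L_{v_r})\cdots p_1(L_{v_1})\,e_*\tag{21}$$
converges for all polynomials $p_j$. By (18),
$$p(L_v)=p(d_v)\,\mathrm{Id}-p'(d_v)S_v,\qquad\ell_v\,p(L_v)=p(d_v)\ell_v.$$
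Hence (21) equals
$$p_{r+1}(d_{v_{r+1}})\sum_{J\subset\{1,\dots,r\}}(-1)^{|J|}\prod_{j\in J}p_j'(d_{v_j})\prod_{j\le r,\ j\notin J}p_j(d_{v_j})\ \Gamma\big((v_j)_{j\in J},v_{r+1}\big).$$

For $r=0$ this is $p_1(d_{v_1})d_{v_1}$, so all moments of $d_v$ converge. Variables $d_v$ whose letters do not occur in the word factor out by independence. This settles $r=0$, and reduces the general case to monomials $h$ in the letters of the word.

Proceed by induction on $r$. Every term with $J\ne\{1,\dots,r\}$ involves a shorter word, so its expectation converges. The expectation of the remaining term must then converge too. We can choose $p_1',\dots,p_r'$ and $p_{r+1}$ so that its polynomial factor is any prescribed monomial in the letters of the word. ∎

## Appendix D: The LQ model

Consider identical agents in Euclidean space with i.i.d. square-integrable initial states. As in [1], let the drift be linear in $(x_i,u_i,x^{(N)})$, where $x^{(N)}=\frac1N\sum_jx_j$. Let the diffusion coefficient be constant and the control cost a positive definite quadratic form. The running and terminal state costs may be any quadratic polynomials in $(x_i,x^{(N)})$.

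**Proposition D.1.** *There is $T_0>0$, depending only on the coefficients and $\Lambda$, with the following property. For $T\le T_0$ and every $\mathbf C$ satisfying (H1), the game has an affine equilibrium among Lipschitz feedbacks. Its mean cost is $\sum_F\varpi_Ft(F,\mathbf C)+O(1/N)$, where the $\varpi_F$ do not depend on $N$ or $\mathbf C$ and $\sum_F\Lambda^{m(F)}|\varpi_F|<\infty$.*

*Proof.* Let vertices carry monomials instead of characters, with total degree at most two. Merging multiplies monomials. Formula (4) holds with $\mathrm ik_v$ replaced by differentiation of the monomial at $v$. As in Lemma 3.1, the terms of the Nash system become linear or bilinear operations on series. They preserve the degree bound, because drifts and gradients have degree at most one.

At most two vertices carry non-constant monomials. These operations are therefore bounded for the norms $\sum_G\Lambda^{m(G)}p^{n(G)}|h_G|$. By the coincidence bounds in Lemma 3.2, they differ from their $N=\infty$ versions by $O(1/N)$, as maps from the $p=2$ space to the $p=1$ space.

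The Nash system is thus an ordinary differential equation in a Banach space. Picard iteration gives a uniform $T_0$, and Grönwall's inequality gives the $O(1/N)$ comparison. Completing the square as in Lemma B.1 verifies the equilibrium. Averaging over the initial states as in (15) gives the expansion. ∎

**Remark D.1.** The double edge can be seen by hand in the scalar model $dx_i=u_i\,dt+\sigma\,dW_i$ with control cost $\frac12u_i^2$, $f=0$ and $g_i=x_ix^{(N)}$. Let $\mathbf C$ be symmetric with all row averages equal to $\lambda$. At $t=T$, equation (2) gives
$$-\partial_tV_i=\frac{2\nu}N-\frac12\big(x^{(N)}\big)^2+\frac12\Big(\frac1N\sum_jc_{ij}x_j\Big)^2-(1+\lambda)x_ix^{(N)}.$$
At the state $x_1=\dots=x_N=x$, the feedback therefore satisfies
$$a_i(T)=-(1+\lambda)x,\qquad-\partial_ta_i(T)=\Big[(1+\lambda)^2+\lambda\Big(1-\frac1N\sum_jc_{ij}^2\Big)\Big]x.$$
The average of $c_{ij}^2$ equals $\lambda$ for a friendship graph and $\lambda^2+O(1/N)$ for uniform altruism.
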